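\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newenvironment{claim}[1]{\par\medskip\noindent\emph{Claim #1:}\space}{\par\medskip}
\newenvironment{claimproof}[1]{\par\noindent\emph{Proof of Claim #1:}\space}{\hfill$\square$\par\medskip}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hone}{\ensuremath{(\mathsf{H}^{f_1})}}
\newcommand{\Htwo}{\ensuremath{(\mathsf{H}^{f_2})}}
\newcommand{\HF}{\ensuremath{(\mathsf{H}^{F})}}
\newcommand{\HC}{\ensuremath{(\mathsf{H}^{C})}}
\newcommand{\Hosl}{\ensuremath{(\mathsf{H}^{F}_{\mathrm{osl}})}}
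\newcommand{\HFc}{\ensuremath{(\mathsf{H}^{F}_{\mathrm{comp}})}}
\newcommand{\HCc}{\ensuremath{(\mathsf{H}^{C}_{\mathrm{comp}})}}

\title{A short proof of the Filippov theorem for one-sided Lipschitz Volterra sweeping processes under compactness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourani, Narv\'aez and Vilches recently proved a Filippov-type theorem for Volterra sweeping processes in a separable Hilbert space. In their setting, the moving set is uniformly prox-regular and Lipschitz in time, the single-valued terms are Lipschitz on bounded sets, and all forcing terms are measurable with linear growth. The set-valued term is one-sided Lipschitz, with convex values and a strong-weak closed graph. In addition, either the moving set is ball-compact or the set-valued term satisfies a measure-of-noncompactness condition. We give a short proof of this theorem, with the same hypotheses and constants, including the existence of the comparison trajectory. We freeze the state on a grid and aim the velocity at the given trajectory. Weak convergence of these approximations is upgraded to uniform convergence by an energy inequality, and the same computation yields the estimates. The proof needs no reduction to an unconstrained inclusion, no fixed-point theorem, and only the linear Gr\"onwall inequality.
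\end{abstract}

\section{Introduction}

Fix $T>0$, put $I=[0,T]$, and let $\H$ be a separable real Hilbert space. We consider the Volterra sweeping process
\begin{equation}\label{SP}
\dot x(t)\in -N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I.
\end{equation}
The normal cone keeps the state in $C(t)$, the integral records the past of the trajectory, and $F$ models control or uncertainty. An inner error $h$ and an outer error $g$ turn \eqref{SP} into
\begin{equation}\label{PSP}
\begin{aligned}
\dot y(t)\in{}& -N_{C(t)}(y(t))+f_1(t,y(t))+\int_0^t f_2(t,s,y(s))\,ds\\
&+F(t,y(t)+h(t))+g(t)\B\qquad\text{a.e. }t\in I.
\end{aligned}
\end{equation}
A Filippov theorem says that each solution of \eqref{PSP} is accompanied by a solution of \eqref{SP}, at a distance controlled by $h$, $g$ and the initial gap.

For unconstrained inclusions with a Lipschitz right-hand side, the result is due to Filippov \cite{Fil}. Donchev \cite{Don} introduced the weaker one-sided Lipschitz (OSL) condition, and Donchev and Farkhi \cite{DF} proved a Filippov theorem under it.

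The sweeping process goes back to Moreau \cite{Mor}. For prox-regular sets, single-valued perturbations were treated by Edmond and Thibault \cite{ET}, and integral terms in \cite{CK,BHT,Vil}. Haddad, Gaouir and Thibault \cite{HGT} added a Lipschitz set-valued term. For convex-valued $F$ with closed graph, existence for \eqref{SP} was obtained in \cite{PTV} for ball-compact moving sets, and in \cite{JNV2} under a measure-of-noncompactness condition on $F$.

Building on this existence theory, Jourani, Narv\'aez and Vilches \cite[Theorem~6.1]{JNV} proved the Filippov theorem for \eqref{SP} with an OSL term $F$. Theirs is the only proof we know, and it has four parts. The dynamics is shown to be equivalent to an unconstrained inclusion. The velocities are split into measurable components. The existence theorem of \cite{JNV2} is applied to a truncated auxiliary multifunction. Finally, the distance is estimated by a Gr\"onwall inequality designed for the purpose. The existence theorem itself rests on a fixed-point theorem for maps with contractible values, a continuation argument, and a noncompactness estimate for a solution operator.

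We prove the same theorem (Theorem~\ref{main}) without these tools. Its hypotheses, listed in Section~\ref{sec:hyp}, are those of \cite{JNV}; in particular, we keep the OSL condition and one of the two compactness conditions. Apart from textbook analysis and the basic properties of prox-regular sets, we quote two results: the measurable selection theorem, and the solvability of $\dot x\in-N_{C(t)}(x)+u(t)$ for a \emph{given} integrable function $u$. Three observations account for the simplification.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{The velocity can be chosen from positions alone.} At a frozen state $z$, we take the element of $F(t,z)$ that points furthest in the direction $y(t)+h(t)-z$. It satisfies the OSL inequality against every element of $F(t,y(t)+h(t))$, so no measurable splitting of $\dot y$ is needed. The approximations stay in $C(t)$ and in the right ball by construction, so no reduction or truncation is needed either.
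\item \emph{Weak convergence does not see finite sets.} Under the noncompactness condition on $F$, the chosen velocities lie, at each time, within a controlled distance of a finite set. That set drops out of the energy inequality along a weakly convergent subsequence, and the linear Gr\"onwall inequality then forces uniform convergence.
\item \emph{The memory term is Lipschitz for the running maximum.} In terms of this maximum, both estimates follow from one scalar differential inequality.
\end{enumerate}

Several ingredients are borrowed. The rule in (C1) is the extremal aiming of Krasovskii and Subbotin \cite{KS}. Freezing the state on a grid is the scheme of \cite{ET,BHT}. Constraining the velocity to the half-space given by the OSL inequality is the idea of \cite{DF}, also used in \cite{JNV}. Monotone majorants of the memory term appear in \cite{Vil,JNV}. The argument in (C2) is an elementary Hilbert space substitute for noncompactness estimates such as those of Bothe \cite{Bot} and \cite[Proposition~8]{JNV2}. Our contribution is that argument and the way these ingredients are combined.

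Section~\ref{sec:prel} fixes notation and states the quoted results. Section~\ref{sec:hyp} lists the hypotheses, and Section~\ref{sec:lem} contains three short lemmas. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prel}

We write $\B$ for the closed unit ball of $\H$, $\rightharpoonup$ for weak convergence, and $\operatorname{Proj}_Q(x)$ for the set of points of $Q$ nearest to $x$. Measurability on $I$ refers to the Lebesgue $\sigma$-field $\mathcal I$. Solutions are absolutely continuous by definition. For a bounded function $z$ we put
\[
\|z\|_t:=\sup_{0\le s\le t}\|z(s)\|.
\]
By \emph{Gr\"onwall's inequality} we mean the following: if $V$ is absolutely continuous and $\dot V\le aV+b$ a.e., with $a,b$ integrable, then
\[
V(t)\le V(0)\exp\Big(\int_0^ta\Big)+\int_0^tb(s)\exp\Big(\int_s^ta\Big)\,ds.
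\]

Let $Q\subset\H$ be closed. Its Clarke normal cone at $x$ is $N_Q(x)$, which is empty for $x\notin Q$. A vector $\xi$ is a proximal normal at $x\in Q$ if, for some $\sigma\ge0$, one has $\langle\xi,x'-x\rangle\le\sigma\|x'-x\|^2$ for all $x'\in Q$. The set is \emph{uniformly $\rho$-prox-regular}, with $\rho\in\,]0,+\infty]$, if one can always take $\sigma=\|\xi\|/(2\rho)$. In that case Clarke and proximal normals coincide \cite{PRT}. Hence, for $x\in Q$ and $\lambda\ge0$,
\begin{equation}\label{normal}
N_Q(x)\cap\lambda\B=\Big\{\xi\in\lambda\B:\ \langle\xi,x'-x\rangle\le\frac{\lambda}{2\rho}\|x'-x\|^2\ \text{ for all }x'\in Q\Big\}.
\end{equation}
This formula shows that $N_Q(x)\cap\lambda\B$ is convex and weakly compact. It also shows that the relation $\xi\in N_Q(x)\cap\lambda\B$ is preserved under strong limits in $x$ and weak limits in $\xi$. Adding two instances of the inequality gives
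\begin{equation}\label{hypo}
-\langle x-x',\xi-\xi'\rangle\le\frac\lambda\rho\|x-x'\|^2\quad\text{for }\xi\in N_Q(x)\cap\lambda\B,\ \xi'\in N_Q(x')\cap\lambda\B.
\end{equation}

The symbol $\chi$ denotes either the Kuratowski or the Hausdorff measure of noncompactness. Thus $\chi(A)$ is the infimum of the $r>0$ such that $A$ is covered by finitely many sets of diameter at most $r$, respectively by finitely many balls of radius $r$. In both cases, $\chi(A)<r$ implies $A\subset E+r\B$ for some finite set $E$.

\begin{proposition}[{\cite[Theorem~III.30]{CV}}]\label{meas}
Let $X$ be a complete separable metric space and let $\Gamma\colon I\rightrightarrows X$ have nonempty closed values. The following are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $\Gamma$ is measurable, that is, $\{t:\Gamma(t)\cap U\ne\emptyset\}\in\mathcal I$ for every open $U\subset X$;
\item $t\mapsto\dist(x,\Gamma(t))$ is measurable for every $x\in X$;
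\item $\gph\Gamma\in\mathcal I\otimes\mathcal B(X)$;
\item $\Gamma$ has a sequence of measurable selections whose values at each $t$ are dense in $\Gamma(t)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[{\cite[Proposition~1]{ET}}]\label{basic}
Let $C\colon[t_0,t_1]\rightrightarrows\H$ be Lipschitz for the Hausdorff distance, with nonempty closed uniformly $\rho$-prox-regular values. For every $u\in L^1([t_0,t_1];\H)$ and $\bar x\in C(t_0)$, the inclusion $\dot x(t)\in-N_{C(t)}(x(t))+u(t)$ has a solution on $[t_0,t_1]$ with $x(t_0)=\bar x$.
\end{proposition}

\section{Technical Assumptions}\label{sec:hyp}

We use the hypotheses of \cite{JNV} and keep their names. Put $D:=\{(t,s)\in I^2:s\le t\}$. The functions $a_1,c,m,l^1_r,l^2_r,L_F^r,k_r$ below are nonnegative and integrable on $I$, and $a_2$ is nonnegative and integrable on $D$. A condition involving $r$ is required for every radius $r$.

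\begin{enumerate}[leftmargin=4.8em]
\item[\Hone] The map $f_1\colon I\times\H\to\H$ is measurable in $t$. For a.e.\ $t$, the map $f_1(t,\cdot)$ is $l^1_r(t)$-Lipschitz on $r\B$, and $\|f_1(t,x)\|\le a_1(t)(1+\|x\|)$ for all $x$.
\item[\Htwo] The map $f_2\colon D\times\H\to\H$ is measurable in $(t,s)$. For a.e.\ $t$ and all $s\le t$, the map $f_2(t,s,\cdot)$ is $l^2_r(t)$-Lipschitz on $r\B$. For a.e.\ $(t,s)$, one has $\|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|)$ for all $x$.
\item[\HF] The map $F\colon I\times\H\rightrightarrows\H$ has nonempty closed convex values, and $t\rightrightarrows\gph F(t,\cdot)$ is measurable. For a.e.\ $t$, the set $\gph F(t,\cdot)$ is closed for the strong $\times$ weak topology, and $F(t,x)\subset(c(t)\|x\|+m(t))\B$ for all $x$.
\item[\Hosl] For a.e.\ $t$, all $x,x'\in r\B$ and all $v\in F(t,x)$, some $v'\in F(t,x')$ satisfies
\[
\langle x-x',v-v'\rangle\le L_F^r(t)\|x-x'\|^2.
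\]
\item[\HC] The sets $C(t)$ are nonempty, closed and uniformly $\rho$-prox-regular, and $C$ is $L_C$-Lipschitz on $I$ for the Hausdorff distance.
\end{enumerate}
The two alternative compactness conditions are the following.
\begin{enumerate}[leftmargin=4.8em]
\item[\HCc] The set $C(t)\cap r\B$ is compact for every $t\in I$.
\item[\HFc] For a.e.\ $t$ and every nonempty $A\subset r\B$, one has $\chi(F(t,A))\le k_r(t)\chi(A)$.
\end{enumerate}
Two conventions in \Hosl{} are taken from \cite{JNV}. The modulus is normalized to be nonnegative, as in Remark~4.4(i) there. The null set does not depend on $x,x'$, as in the proof of Theorem~6.1 there.

Let $h\in L^\infty(I;\H)$, $g\in L^1(I;\mathbb R_+)$ and $r_0\ge0$. Put $\gamma(t):=a_1(t)+\int_0^ta_2(t,s)\,ds$, and let $R$ be the solution of the linear problem
\begin{equation}\label{R}
\dot R=L_C+\nu,\qquad R(0)=r_0,\qquad\text{where }\ \nu:=2\big[(c+\gamma)R+\gamma+m+c\|h\|+g\big].
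\end{equation}
The functions $R$ and $\nu$ are those denoted by $R(\cdot,h,g)$ and $\nu(\cdot,h,g)$ in \cite{JNV}. Both are nonnegative, and $R$ is nondecreasing. We abbreviate
\[
\lambda:=L_C+\nu,\qquad\Rb:=R(T)+\|h\|_\infty,\qquad L:=L_F^{\Rb},\qquad\ell(t):=l^1_{\Rb}(t)+t\,l^2_{\Rb}(t).
\]

For a bounded measurable function $z$, set
\[
G(z)(t):=f_1(t,z(t))+\int_0^tf_2(t,s,z(s))\,ds.
\]
Since $f_1$ and $f_2$ are Carath\'eodory maps, Fubini's theorem gives $G(z)\in L^1(I;\H)$. The value $G(z)(t)$ depends only on the restriction of $z$ to $[0,t]$. For a.e.\ $t$,
\begin{equation}\label{G}
\|G(z)(t)\|\le\gamma(t)(1+\|z\|_t),\qquad\|G(z)(t)-G(z')(t)\|\le\ell(t)\|z-z'\|_t,
\end{equation}
the second inequality being valid when $\|z\|_t,\|z'\|_t\le\Rb$.

\section{Preliminary Lemmas}\label{sec:lem}

The first lemma is the only place where a measurable selection is made.

\begin{lemma}\label{aim}
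Assume \HF. Let $z\in\H$ and let $p\colon I\to\H$ be measurable. Then there is a measurable function $v$ such that, for a.e.\ $t$, the vector $v(t)$ maximizes $\langle p(t),\cdot\rangle$ over $F(t,z)$.
\end{lemma}

\begin{proof}
After changing $F$ to $\{0\}$ for $t$ in a null set, we may suppose that \HF{} holds at every $t$. The function $(t,v)\mapsto\dist\big((z,v),\gph F(t,\cdot)\big)$ is measurable in $t$ and continuous in $v$. Hence its zero set, which is the graph of $F(\cdot,z)$, is measurable. By Proposition~\ref{meas}(d), the function $\sigma(t):=\sup_{v\in F(t,z)}\langle p(t),v\rangle$ is measurable. The supremum is attained because $F(t,z)$ is weakly compact. So $t\rightrightarrows\{v\in F(t,z):\langle p(t),v\rangle=\sigma(t)\}$ has nonempty closed values and a measurable graph, and therefore a measurable selection.
\end{proof}

The next bound is well known; see \cite[Proposition~1]{ET} and the proof of \cite[Proposition~6]{JNV2}. We recall the argument to show that $u$ need not be measurable.

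\begin{lemma}\label{reaction}
Assume \HC. Let $x$ be absolutely continuous on an interval $[t_0,t_1]\subset I$ with $t_0<t_1$. Suppose that $\dot x(t)=u(t)-\xi(t)$ with $\xi(t)\in N_{C(t)}(x(t))$ for a.e.\ $t$. Then $x(t)\in C(t)$ for every $t\in[t_0,t_1]$, and
\[
\|\xi\|\le L_C+\|u\|,\qquad\|\dot x\|\le L_C+2\|u\|\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
The continuous function $t\mapsto\dist(x(t),C(t))$ vanishes a.e., hence everywhere. Fix $t>t_0$ at which $x$ is differentiable and the hypothesis holds. For small $\tau>0$, choose $x_\tau\in C(t)$ with $\|x_\tau-x(t-\tau)\|\le L_C\tau+\tau^2$. Then $\|x_\tau-x(t)\|=O(\tau)$, so \eqref{normal} gives
\[
\langle\xi(t),x(t-\tau)-x(t)\rangle\le\langle\xi(t),x(t-\tau)-x_\tau\rangle+O(\tau^2)\le L_C\tau\|\xi(t)\|+O(\tau^2).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we get $-\langle\xi,\dot x\rangle\le L_C\|\xi\|$ at $t$. Therefore $\|\xi\|^2=\langle\xi,u-\dot x\rangle\le(\|u\|+L_C)\|\xi\|$, and both bounds follow.
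\end{proof}

\begin{lemma}\label{apriori}
Assume \Hone, \Htwo, \HF{} and \HC. Let $y$ solve \eqref{PSP} with $\|y(0)\|\le r_0$. For a.e.\ $t$ choose, not necessarily measurably, vectors $\xi_y(t)\in N_{C(t)}(y(t))$, $v_y(t)\in F(t,y(t)+h(t))$ and $b(t)\in g(t)\B$ such that
\begin{equation}\label{ydec}
\dot y=-\xi_y+G(y)+v_y+b.
\end{equation}
Then $\|y\|_t\le R(t)$ for all $t$, and $\|v_y\|\le\nu/2$ and $\|\xi_y\|\le\lambda$ a.e.
\end{lemma}

\begin{proof}
Let $U(t):=r_0+\int_0^t\|\dot y\|$, so that $\|y\|_t\le U(t)$. By \eqref{G}, \HF{} and \eqref{R},
\[
\|G(y)\|+\|v_y\|+\|b\|\le\gamma(1+U)+c(U+\|h\|)+m+g=\frac\nu2+(c+\gamma)(U-R).
\]
Lemma~\ref{reaction} then gives $\dot U-\dot R\le2(c+\gamma)(U-R)$. Since $U(0)=R(0)$, Gr\"onwall's inequality yields $U\le R$. Thus the displayed sum is at most $\nu/2$, and Lemma~\ref{reaction} gives $\|\xi_y\|\le L_C+\nu/2\le\lambda$.
\end{proof}

\section{Filippov's Theorem for Volterra Sweeping Processes}\label{sec:main}

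The following statement is \cite[Theorem~6.1]{JNV}, in the notation of Section~\ref{sec:hyp}.

\begin{theorem}\label{main}
Assume \Hone, \Htwo, \HF, \Hosl, \HC, and one of \HCc{} and \HFc. Let $h\in L^\infty(I;\H)$ and $g\in L^1(I;\mathbb R_+)$, and let $y$ solve \eqref{PSP} with $y(0)=y_0\in C(0)$. Let $\mathcal K\subset C(0)$ be nonempty and compact, let $x_0\in\operatorname{Proj}_{\mathcal K}(y_0)$, and take $r_0\ge\max\{\|x_0\|,\|y_0\|\}$ in \eqref{R}. Put
\begin{align*}
\eta(t)&:=L_F^{\Rb}(t)+l^1_{\Rb}(t)+t\,l^2_{\Rb}(t)+\frac{L_C+\nu(t)}{\rho},\qquad\eta_2(t):=2\eta(t),\\
\eta_1(t)&:=\sqrt2\,\Big[\big(2L_F^{\Rb}(t)+l^1_{\Rb}(t)+t\,l^2_{\Rb}(t)\big)\|h(t)\|+g(t)\Big],\\
\mu(t)&:=L_F^{\Rb}(t)\|h(t)\|^2+\big(g(t)+4(L_C+\nu(t))\big)\|h(t)\|.
\end{align*}
Then \eqref{SP} has a solution $x$ with $x(0)=x_0$ that satisfies the following estimates.
\begin{enumerate}[label=\textnormal{(\alph*)}]
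\item For all $t\in I$,
\begin{align*}
\|x(t)-y(t)\|^2\le{}&\dist^2(y_0,\mathcal K)\exp\Big(\int_0^t(\eta_1+\eta_2)\Big)\\
&+2\int_0^t\big(\mu(s)+\eta_1(s)\big)\exp\Big(\int_s^t(\eta_1+\eta_2)\Big)\,ds.
\end{align*}
\item If $h\equiv0$, then for all $t\in I$,
\[
\|x(t)-y(t)\|\le\dist(y_0,\mathcal K)\exp\Big(\int_0^t\eta\Big)+\int_0^tg(s)\exp\Big(\int_s^t\eta\Big)\,ds.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Decompose $\dot y$ as in \eqref{ydec} and put $w:=y+h$. By Lemma~\ref{apriori}, $\|w(t)\|\le\Rb$ a.e. For a.e.\ $t$ and all $z\in\H$, let
\[
S(t,z):=\big\{v\in F(t,z):\ \langle w(t)-z,\,v_y(t)-v\rangle\le L(t)\|w(t)-z\|^2\big\}.
\]
We use these sets only at fixed $t$. By \HF, they are convex and weakly compact, and the relation $v\in S(t,z)$ is preserved under strong limits in $z$ and weak limits in $v$.

Given $n\ge1$ and a function $x_n$ on $I$, put $t_i:=iT/n$ and let $z_n$ be the step function equal to $x_n(t_i)$ on $[t_i,t_{i+1}[$, with $z_n(T):=x_n(T)$.

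\begin{claim}{1}
For every $n$ there are an absolutely continuous function $x_n$ with $x_n(0)=x_0$ and measurable functions $v_n,\xi_n$ such that, for a.e.\ $t$,
\begin{equation}\label{scheme}
\begin{gathered}
\dot x_n=-\xi_n+G(z_n)+v_n,\qquad\|\dot x_n\|\le\lambda,\\
\xi_n(t)\in N_{C(t)}(x_n(t))\cap\lambda(t)\B,\qquad v_n(t)\in S(t,z_n(t)).
\end{gathered}
\end{equation}
\end{claim}

\begin{claimproof}{1}
Suppose that the construction is done on $[0,t_i]$. Then $x_n(t_i)\in C(t_i)$, and $\|x_n\|_{t_i}\le R(t_i)$ because $\lambda=\dot R$. Hence $z_n$ and $G(z_n)$ are already determined on $[t_i,t_{i+1}[$, and $\|z_n\|_t\le R(t)$ there.

On this interval, use Lemma~\ref{aim} to choose a measurable $v_n$ such that
\[
v_n(t)\ \text{ maximizes }\ \langle w(t)-z_n(t),\,\cdot\,\rangle\ \text{ over }F(t,z_n(t)).
\]
Since $w(t),z_n(t)\in\Rb\B$, condition \Hosl{} says that some $v\in F(t,z_n(t))$ satisfies the inequality defining $S(t,z_n(t))$. Replacing $v$ by the maximizer cannot increase the left-hand side of that inequality. So $v_n(t)\in S(t,z_n(t))$.

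By \eqref{G} and \HF, we have $\|G(z_n)+v_n\|\le\gamma(1+R)+cR+m\le\nu/2$. Proposition~\ref{basic}, with $u=G(z_n)+v_n$, extends $x_n$ to $[t_i,t_{i+1}]$. Put $\xi_n:=u-\dot x_n$. Lemma~\ref{reaction} gives $x_n(t)\in C(t)$ and bounds both $\|\xi_n\|$ and $\|\dot x_n\|$ by $L_C+\nu=\lambda$.
\end{claimproof}

The construction gives $\|v_n\|\le\nu/2$ a.e.\ and, for all $s,t\in I$,
\begin{equation}\label{equi}
x_n(t)\in C(t)\cap R(t)\B,\qquad\|x_n(t)-x_n(s)\|\le|R(t)-R(s)|.
\end{equation}
Since $R$ is uniformly continuous, it follows that $\|z_n-x_n\|_T\to0$.

\begin{claim}{2}
A subsequence of $(x_n)$ converges uniformly on $I$.
\end{claim}

\begin{claimproof}{2}
Under \HCc, this follows from \eqref{equi} and the Arzel\`a--Ascoli theorem.

Assume \HFc{} and write $k:=k_{\Rb}$. By a diagonal argument, pass to a subsequence such that $x_n(t)$ converges weakly for every rational $t\in I$. By \eqref{equi}, it then converges weakly for every $t\in I$. Define the bounded nondecreasing function
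\[
\alpha(t):=\limsup_{n,j\to\infty}\|x_n-x_j\|_t=\limsup_{n,j\to\infty}\|z_n-z_j\|_t.
\]
We must show that $\alpha(T)=0$. The main point is that, for a.e.\ $t$,
\begin{equation}\label{key}
\limsup_{n,j\to\infty}\ \langle x_n(t)-x_j(t),\,v_n(t)-v_j(t)\rangle\le2k(t)\alpha(t)^2.
\end{equation}
To prove it, fix $t$ and $\epsilon>0$, and let $A:=\{z_n(t)\}_n\subset\Rb\B$. Up to finitely many points, $A$ has diameter at most $\alpha(t)+\epsilon$, whatever $\epsilon$ is. Hence $\chi(A)\le\alpha(t)$ and $\chi(F(t,A))\le k(t)\alpha(t)$. So there are a finite set $E$ and points $e_n\in E$ with $\|v_n(t)-e_n\|\le k(t)\alpha(t)+\epsilon$ for all $n$. The inner product in \eqref{key} is therefore at most
\[
\max_{e,e'\in E}\langle x_n(t)-x_j(t),\,e-e'\rangle+2\big(k(t)\alpha(t)+\epsilon\big)\|x_n-x_j\|_t.
\]
The first term tends to $0$, by weak convergence and the finiteness of $E$. Letting $n,j\to\infty$ and then $\epsilon\downarrow0$ gives \eqref{key}.

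By \eqref{scheme}, \eqref{hypo} and \eqref{G}, the derivative of $\frac12\|x_n(t)-x_j(t)\|^2$ is a.e.\ at most
\begin{align*}
\Phi_{nj}(t):={}&\frac{\lambda(t)}\rho\|x_n-x_j\|_t^2+\ell(t)\|x_n-x_j\|_t\,\|z_n-z_j\|_t\\
&+\max\big\{0,\ \langle x_n(t)-x_j(t),v_n(t)-v_j(t)\rangle\big\}.
\end{align*}
Since $x_n(0)=x_j(0)$ and $\Phi_{nj}\ge0$, we get $\|x_n-x_j\|_t^2\le2\int_0^t\Phi_{nj}$. The functions $\Phi_{nj}$ are dominated by the integrable function $4\Rb^2(\lambda/\rho+\ell)+2\Rb\nu$. Fatou's lemma and \eqref{key} thus give
\[
\alpha(t)^2\le2\int_0^t\Big(\frac\lambda\rho+\ell+2k\Big)\alpha^2\,ds\qquad\text{for all }t\in I.
\]
Gr\"onwall's inequality, applied to the right-hand side, yields $\alpha\equiv0$.
\end{claimproof}

Keep this subsequence and call its limit $x$. Then $x(0)=x_0$, and $x$ satisfies \eqref{equi}. In particular, $x$ is absolutely continuous.

\begin{claim}{3}
For a.e.\ $t$,
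\[
\dot x(t)\in M(t):=-\big(N_{C(t)}(x(t))\cap\lambda(t)\B\big)+G(x)(t)+S(t,x(t)).
\]
Since $S\subset F$, the function $x$ solves \eqref{SP}.
\end{claim}

\begin{claimproof}{3}
We have $z_n\to x$ uniformly, so $G(z_n)(t)\to G(x)(t)$ a.e.\ by \eqref{G}. For a.e.\ $t$, the sequences $(\xi_n(t))$ and $(v_n(t))$ are bounded, and their weak subsequential limits lie in $N_{C(t)}(x(t))\cap\lambda(t)\B$ and $S(t,x(t))$, respectively. Hence every subsequence of $(\dot x_n(t))$ has a further subsequence converging weakly to a point of $M(t)$. It follows that
\[
\limsup_n\,\langle p,\dot x_n(t)\rangle\le\sup_{q\in M(t)}\langle p,q\rangle\qquad\text{for all }p\in\H.
\]
On the other hand, since $\|\dot x_n\|\le\lambda$, Fatou's lemma gives, for $p\in\H$ and $s<t$,
\[
\langle p,x(t)-x(s)\rangle=\lim_n\int_s^t\langle p,\dot x_n\rangle\le\int_s^t\limsup_n\,\langle p,\dot x_n\rangle.
\]
By Lebesgue's differentiation theorem, $\langle p,\dot x\rangle\le\limsup_n\langle p,\dot x_n\rangle$ a.e. So, for a.e.\ $t$, the inequality $\langle p,\dot x(t)\rangle\le\sup_{q\in M(t)}\langle p,q\rangle$ holds for all $p$ in a countable dense set. As $M(t)$ is nonempty and bounded, it holds for all $p$. Since $M(t)$ is convex and weakly compact, separation gives $\dot x(t)\in M(t)$.
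\end{claimproof}

It remains to estimate $\Psi(t):=\|y-x\|_t$. For a.e.\ $t$, write $\dot x=-\xi+G(x)+v$ as in Claim~3, and note that $\|v\|\le cR+m\le\nu/2$. Subtract this from \eqref{ydec}. Using \eqref{hypo}, \eqref{G}, Lemma~\ref{apriori} and the definition of $S$, we obtain
\begin{align*}
\frac12\frac{d}{dt}\|y-x\|^2
&=-\langle y-x,\xi_y-\xi\rangle+\langle y-x,G(y)-G(x)\rangle+\langle y-x,b\rangle\\
&\qquad+\langle w-x,v_y-v\rangle-\langle h,v_y-v\rangle\\
&\le\frac\lambda\rho\Psi^2+\ell\Psi^2+g\Psi+L(\Psi+\|h\|)^2+\nu\|h\|\\
&=\eta\Psi^2+\beta_1\Psi+\beta_0,
\end{align*}
where
\[
\beta_1:=g+2L\|h\|\le\eta_1,\qquad\beta_0:=L\|h\|^2+\nu\|h\|\le\mu.
\]
Let $V(t):=\dist^2(y_0,\mathcal K)+2\int_0^t(\eta\Psi^2+\beta_1\Psi+\beta_0)\,ds$. Since $\|y_0-x_0\|=\dist(y_0,\mathcal K)$, we have $\|y(t)-x(t)\|^2\le V(t)$. As $V$ is nondecreasing, also $\Psi^2\le V$. Therefore
\begin{equation}\label{V}
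\dot V\le2\eta V+2\beta_1\sqrt V+2\beta_0\quad\text{a.e.}
\end{equation}

For (a), insert $2\sqrt V\le1+V$ in \eqref{V}. This gives $\dot V\le(\eta_1+\eta_2)V+2(\mu+\eta_1)$, and Gr\"onwall's inequality yields the estimate.

For (b), we have $\beta_0=0$ and $\beta_1=g$. By \eqref{V}, for each $\epsilon>0$ the function $W:=\sqrt{V+\epsilon}$ satisfies $\dot W\le\eta W+g$. Apply Gr\"onwall's inequality and let $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
The proof shows that (a) holds with $\eta_1$ and $\mu$ replaced by the smaller functions $\beta_1$ and $\beta_0$.
\end{remark}

\begin{remark}\label{existence}
Claims 1--3 use \Hosl{} only to place $v_n(t)$ in $S(t,z_n(t))$. Drop that hypothesis and keep the others, including one compactness condition. Take $h=0$, $g=0$, $r_0=\|x_0\|$, $w=0$ and $S=F$. The three claims then produce a solution of \eqref{SP} from any $x_0\in C(0)$. This reproves the existence theorem \cite[Theorem~7]{JNV2}, on which the original proof relies.
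\end{remark}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite{JNV}, one approximation scheme yields both the comparison trajectory and the two Filippov estimates. The hypotheses play separate roles. The OSL condition is used only to choose the velocities in Claim~1. Compactness is used only in Claim~2, where the condition on $F$ enters through the scalar inequality \eqref{key}. We have not determined whether estimates (a) and (b) remain true, with the same constants, when neither compactness condition holds.

\end{document}
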